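# Constrained Best Approximation from Nonconvex Sets: The Exact Threshold for the Perturbation Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\subseteq\mathbb R^n$ be non-empty and closed, and let $K$ be a closed set defined by tangentially convex inequalities. Mohebi studied the perturbation property of best approximation from $C\cap K$ when $C$ and $C\cap K$ are convex. We ask how far these two assumptions can be relaxed. Put $\kappa(C):=n-1-\dim A(C)$, where $A(C)$ is the set of points with several nearest points in $C$ and $\dim$ is Hausdorff dimension. Under near convexity of $K$ and a Robinson-type constraint qualification, the perturbation property and the strong CHIP hold whenever $K$ depends on at most $\kappa(C)$ linear forms. This bound is sharp for every $C$ and every convex shape with interior. If a closed convex set $K$ with non-empty interior needs more forms, then some congruent copy of it has an interior point in $C$, and yet the property fails on an open set of data. We also show that $\kappa(C)\ge m$, for $0\le m\le n$, exactly when all non-empty intersections of $C$ with open balls are $(m-1)$-connected. Finally, if $C\cap K$ is convex, the constraints are locally Lipschitz and a feasible point verifies the qualification, then $\kappa(C)\ge1$ suffices for any number of constraints.

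**Mathematics Subject Classification.** 41A29; 41A50; 90C26; 90C46.

## 1 Introduction

The perturbation property reduces best approximation from $\tilde K:=C\cap K$ to best approximation from $C$. It says that a point $\bar x\in\tilde K$ is nearest to $x$ in $\tilde K$ exactly when it is nearest to $x-\eta$ in $C$, where $\eta$ is a suitable nonnegative combination of subgradients of the active constraints defining $K$ (see [6, Chapter 10]). This is useful when projecting onto $C$ is easy. Many sets with easy projections, such as spheres and sets of low-rank matrices, are not convex.

Convexity has been removed from this theory in stages. For convex data, the property is governed by the strong conical hull intersection property (strong CHIP) [6, 7]. Jeyakumar and Mohebi [10] allowed nonconvex constraint functions. Mohebi [14] treated constraints that are only tangentially convex at $\bar x$, with $K$ nearly convex there. In [14], both $C$ and $\tilde K$ are still convex.

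In this paper, we let $C$ be any non-empty closed set. Let $A(C)$ be its medial axis, the set of points with more than one best approximation from $C$. Let $\operatorname{lin}K$ be the largest subspace along which $K$ is invariant. We show that the threshold is

$$\dim A(C)<\dim\operatorname{lin}K,\qquad\text{where }\dim\emptyset:=-1.\tag{1}$$

If (1) holds, then near convexity of $K$ and a Robinson-type qualification give the perturbation property and the strong CHIP (Theorem 4.1). Remark 2.1 explains why we do not use the Abadie qualification of [14].

Our main result is the matching lower bound (Theorem 4.2). If $K$ is closed and convex, has interior points and violates (1), then the property fails for an open set of positions of $K$ and points $x$, although $C$ meets the interior of $K$. We also give a topological form of (1), and describe the nonconvex sets that tolerate the most constraints. When $\tilde K$ is kept convex, as in [14], the condition $\dim A(C)\le n-2$ suffices for any number of locally Lipschitz constraints, provided a feasible point verifies the qualification (Theorem 4.3).

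The closest general result is due to Li and Xie [12, Theorem 1]. They consider a closed set whose closed convex hull contains no line. Its convex relaxation has only feasible extreme points, under every choice of $m$ linear constraints, exactly when the set contains all faces of the hull of dimension at most $m$. For the lift of $C$ to a paraboloid, this is a facial counterpart of our criterion in the affine case. Our results express the threshold through the metric projection and the topology of $C$, give multipliers for nonconvex constraints, and prove failure for each prescribed convex shape with interior. Exact relaxations are known for Stiefel manifolds [17] and rotation groups [15]. Dual representations of nonconvex projections under affine equations are obtained in [9] from conditions involving prox-regularity.

Our geometric tools also have predecessors. Białożyt [5] computed $\dim A(C)$ for sets definable in an o-minimal structure. For general upper bounds see [2, 13], and for lower bounds on singular sets see [1]. Connectedness of intersections with balls was studied by Vlasov [18], Banchoff [4] and Kuiper [11]. We prove the versions we need for arbitrary closed sets.

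Section 2 contains definitions and two standard multiplier lemmas. Section 3 characterizes the index $\kappa(C)$. Section 4 gives the results on constrained best approximation, with examples.

## 2 Preliminaries

We use the Euclidean norm. We write $B(x,r)$ for the open ball, $d(x,Y)$ for the distance to $Y$, and $P_Y(x)$ for the set of nearest points. The polar cone is $Y^\circ:=\{u:\langle u,y\rangle\le0\ \forall y\in Y\}$. A *round $k$-sphere* is a sphere of positive radius in an affine subspace of dimension $k+1$.

Throughout, $C\subseteq\mathbb R^n$ is non-empty and closed. The constraint set

$$K:=\{y\in\mathbb R^n:g_j(y)\le0,\ j=1,\dots,m\}\tag{2}$$

is closed, and $\bar x\in\tilde K:=C\cap K$. Each $g_j:\mathbb R^n\to\mathbb R$ is *tangentially convex* at $\bar x$. That is, the one-sided directional derivative $g_j'(\bar x,\cdot)$ exists and is finite and convex. Put

$$\partial_Tg_j(\bar x):=\{\eta:\langle\eta,v\rangle\le g_j'(\bar x,v)\ \forall v\},\qquad I(\bar x):=\{j:g_j(\bar x)=0\},$$

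$$M(\bar x):=\Big\{\sum_{j\in I(\bar x)}\lambda_j\eta_j:\lambda_j\ge0,\ \eta_j\in\partial_Tg_j(\bar x)\Big\},$$

$$U(\bar x):=\{y:g_j'(\bar x,y-\bar x)<0\ \ \forall j\in I(\bar x)\}.$$

A set $H\ni\bar x$ is *nearly convex at $\bar x$* if, for each $y\in H$, there are arbitrarily small $t>0$ with $\bar x+t(y-\bar x)\in H$.

**Definition 2.1.** The *perturbation property* holds at $\bar x$ if, for every $x\in\mathbb R^n$,

$$\bar x\in P_{\tilde K}(x)\iff\bar x\in P_C(x-\eta)\ \text{ for some }\eta\in M(\bar x).\tag{3}$$

The pair $\{C,K\}$ has the *strong CHIP* at $\bar x$ if $(\tilde K-\bar x)^\circ=(C-\bar x)^\circ+(K-\bar x)^\circ$.

**Definition 2.2.** *Robinson's constraint qualification relative to $C$* (RCQ) holds at $\bar x$ if $U(\bar x)\cap\operatorname{co}C\ne\emptyset$.

For $C=\mathbb R^n$, this is the nonsmooth Robinson qualification of [14]. For convex $g_j$, it holds as soon as $C$ contains a Slater point, that is, a point where all $g_j$ are negative.

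**Remark 2.1.** The Abadie qualification of [14] requires $M(\bar x)^\circ$ to lie in the contingent cone of $\tilde K$ at $\bar x$. Taking polars gives $x-\bar x\in\operatorname{cl}M(\bar x)$ whenever $\bar x\in P_{\tilde K}(x)$. If $M(\bar x)$ is closed, one may take $\eta=x-\bar x$, and $C$ plays no role in (3).

If $M(\bar x)$ is not closed, (3) can fail. Take $C=\mathbb R^2$, $g_1(y)=\|y\|-y_1$, $\bar x=0$ and $x=(0,1)$. Then $K$ is a ray, the qualification holds and $P_K(x)=\{0\}$. But $x\notin M(0)=\{u:u_1<0\}\cup\{0\}$. So Theorems 3.1, 4.1 and 4.2 of [14] need an additional hypothesis, such as closedness of $M(\bar x)$. For these reasons we work with RCQ.

**Lemma 2.1.** *Let $\tilde K\subseteq H\subseteq K$, with $H$ nearly convex at $\bar x$. Then $M(\bar x)\subseteq(H-\bar x)^\circ$, and the implication $\Leftarrow$ in (3) holds.*

*Proof.* For $y\in H$ and $j\in I(\bar x)$, near convexity gives $g_j'(\bar x,y-\bar x)\le0$. This proves the inclusion. Now let $\bar x\in P_C(x-\eta)$ with $\eta\in M(\bar x)$, and let $y\in\tilde K$. Expanding $\|y-x+\eta\|^2\ge\|\bar x-x+\eta\|^2$ gives

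$$\|y-x\|^2\ge\|\bar x-x\|^2-2\langle\eta,y-\bar x\rangle\ge\|\bar x-x\|^2.\qquad\blacksquare$$

**Lemma 2.2.** *Assume RCQ at $\bar x$. Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex, and finite on $\operatorname{co}C$. If $F\ge F(\bar x)$ on $K$, or on $U(\bar x)$, then $0\in\partial F(\bar x)+M(\bar x)$.*

*Proof.* If $y\in U(\bar x)$, then $\bar x+t(y-\bar x)\in K$ for small $t>0$. Indeed, the active constraints have negative derivatives, and the others are continuous at $\bar x$ along the ray. By convexity of $F$, the first hypothesis therefore implies the second.

Put $h_j(y):=g_j'(\bar x,y-\bar x)$ for $j\in I(\bar x)$. The convex system $F-F(\bar x)<0$, $h_j<0$ has no solution. By the theorem of the alternative [16, Theorem 21.1], there are $\lambda_0,\lambda_j\ge0$, not all zero, with

$$\lambda_0\big(F-F(\bar x)\big)+\sum_j\lambda_jh_j\ge0\quad\text{on }\operatorname{dom}F.$$

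RCQ forces $\lambda_0>0$, so we may take $\lambda_0=1$. Thus $\bar x$ minimizes $F+\sum_j\lambda_jh_j$. The $h_j$ are finite and $\partial h_j(\bar x)=\partial_Tg_j(\bar x)$, so the sum rule [16, Theorem 23.8] finishes the proof. ∎

**Definition 2.3.** Let $A(C):=\{x:P_C(x)\text{ is not a singleton}\}$ and $\operatorname{lin}K:=\{v:K+\mathbb Rv=K\}$. The *index* of $C$ and the *rank* of $K$ are

$$\kappa(C):=n-1-\dim A(C),\qquad\operatorname{rk}K:=n-\dim\operatorname{lin}K.$$

Thus (1) reads $\operatorname{rk}K\le\kappa(C)$. The rank is the least number of linear forms on which membership in $K$ depends. By the Bunt–Motzkin theorem [6, Chapter 12], $C$ is convex if and only if $A(C)=\emptyset$, that is, $\kappa(C)=n$.

We shall use Asplund's function [3],

$$\varphi(x):=\max_{y\in C}\big\{\langle x,y\rangle-\tfrac12\|y\|^2\big\}=\tfrac12\|x\|^2-\tfrac12d(x,C)^2.$$

It is finite and convex. Locally in $x$, the maximum may be taken over a fixed compact set, so the rule for subdifferentials of maxima [8, Section VI.4.4] gives

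$$\partial\varphi(x)=\operatorname{co}P_C(x).\tag{4}$$

Let $f:=\varphi^*$ be the convex conjugate, and define the convex functions

$$F_x(y):=f(y)-\langle x,y\rangle+\tfrac12\|x\|^2.$$

For $y\in C$ we have $\langle z,y\rangle-\varphi(z)\le\frac12\|y\|^2$, with equality exactly when $y\in P_C(z)$, in particular for $z=y$. Hence, for $y\in C$,

$$F_x(y)=\tfrac12\|y-x\|^2,\qquad y\in P_C(x-\eta)\iff-\eta\in\partial F_x(y).\tag{5}$$

In particular, $F_x$ is finite on $\operatorname{co}C$.

## 3 Geometric Characterizations of the Index of the Set $C$

In this section, we describe $\kappa(C)$ through sets of best approximations and through intersections with balls. Write $A:=A(C)$. The first lemma is a version of the Bunt–Motzkin theorem modulo a subspace. It follows the idea of the conjugate-function proof of that theorem.

**Lemma 3.1.** *Let $L$ be a subspace with $\dim A<\dim L$. For every $x\in\mathbb R^n$ and $y\in\operatorname{dom}f$, there is $p\in C\cap(y+L)$ with $\frac12\|p-x\|^2\le F_x(y)$.*

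*Proof.* Let $\Pi$ be the orthogonal projection onto $E:=L^\perp$. Suppose first that $(x+E)\cap A=\emptyset$. For $\varepsilon>0$, the function

$$u\mapsto\varphi(x+u)-\langle x+u,y\rangle+\tfrac\varepsilon2\|u\|^2\qquad(u\in E)$$

is bounded below by $-f(y)+\frac\varepsilon2\|u\|^2$, so it has a minimizer $u_\varepsilon$. By (4), $\varphi$ is differentiable at $x+u_\varepsilon$. Its gradient there is the unique nearest point $p_\varepsilon\in C$. Therefore $\Pi(y-p_\varepsilon)=\varepsilon u_\varepsilon$. By (5), $u_\varepsilon\in\partial F_x(p_\varepsilon)$, and so

$$F_x(y)\ge F_x(p_\varepsilon)+\langle u_\varepsilon,y-p_\varepsilon\rangle=\tfrac12\|p_\varepsilon-x\|^2+\varepsilon^{-1}\|\Pi(y-p_\varepsilon)\|^2.$$

The points $p_\varepsilon$ are thus bounded, and any cluster point as $\varepsilon\to0$ has the required properties.

The orthogonal projection of $A$ onto $L$ has dimension less than $\dim L$, so it has empty interior in $L$. Hence the points $x$ treated above are dense. For general $x$, take such points $x_i\to x$, with corresponding points $p_i$. Since $F_{x_i}(y)\to F_x(y)$, the sequence $(p_i)$ is bounded, and any cluster point will do. ∎

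**Lemma 3.2.** *Let $y\in\operatorname{co}P_C(x_0)$ and $v\in\mathbb R^n$, and let $Y\subseteq C$ be non-empty and closed. Suppose that*

$$\tfrac12d(x_0+tv,Y)^2\le F_{x_0+tv}(y)\quad\text{for all }t>0.$$

*Then some $p\in Y\cap P_C(x_0)$ satisfies $\langle v,p-y\rangle\ge0$.*

*Proof.* Put $r:=d(x_0,C)$. By (5) and convexity, $F_{x_0}(y)\le r^2/2$. Choose $p_t\in P_Y(x_0+tv)$. The hypothesis says that $F_{x_0+tv}(p_t)\le F_{x_0+tv}(y)$. Hence

$$0\le\tfrac12\|p_t-x_0\|^2-\tfrac12r^2\le F_{x_0}(p_t)-F_{x_0}(y)\le t\langle v,p_t-y\rangle.$$

So $p_t$ is bounded for $t\le1$. Take for $p$ a cluster point as $t\to0$. ∎

A space is *$k$-connected* if it is non-empty and every continuous map into it from a sphere $S^i$, $0\le i\le k$, extends continuously to the ball. For $k=-1$, only non-emptiness is required.

**Theorem 3.1.** *Let $C$ be closed and nonconvex, and put $\kappa:=\kappa(C)$.*

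*(i) We have $\kappa+1=\min_{x\in A}\dim\operatorname{aff}P_C(x)$. In particular, $\kappa\in\{0,\dots,n-1\}$.*

*(ii) If $x_0$ attains this minimum, then $P_C(x_0)$ is a round $\kappa$-sphere.*

*(iii) Every non-empty intersection of $C$ with an open ball is $(\kappa-1)$-connected, and at least one is not $\kappa$-connected.*

*Proof.* (i) Let $k$ be the minimum. For the upper bound on $\dim A$, we use the proximal map as in [2]. The map $J:=(\mathrm{Id}+\partial\varphi)^{-1}$ is single-valued and $1$-Lipschitz on $\mathbb R^n$ [16, Section 31]. If $x\in A$, then by (4) the convex set $x+\partial\varphi(x)$ has dimension at least $k$. Its projection onto some $k$ coordinates has interior points, so it contains a point at which those coordinates are rational. Consequently,

$$A\subseteq\bigcup_iJ(Z_i)\tag{6}$$

for countably many affine subspaces $Z_i$ of dimension $n-k$. Thus $\dim A\le n-k$.

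Let $x_0$ attain the minimum. Put $V:=\operatorname{aff}P_C(x_0)$, $W:=V-V$ and $r:=d(x_0,C)$. The set $S:=V\cap\partial B(x_0,r)$ is a round $(k-1)$-sphere containing $P_C(x_0)$. Let $y$ be the midpoint of two distinct points of $P_C(x_0)$. It lies strictly inside $S$.

Suppose that $\dim A<n-k$. Apply Lemmas 3.1 and 3.2 with $L=W^\perp$, $Y=C\cap(y+L)$ and $v=0$. They give a point of $P_C(x_0)$ in $y+W^\perp$. But this affine subspace meets $V$ only at $y\notin S$. Hence $\dim A=n-k$, that is, $k=\kappa+1$.

(ii) Let $q\in S$, and put $v:=q-y$ and $L:=W^\perp+\mathbb Rv$. Then $\dim L=n-k+1>\dim A$. The same lemmas give $p\in P_C(x_0)\cap(y+L)$ with $\langle v,p-y\rangle\ge0$. Since $p-y\in W\cap L=\mathbb Rv$, the point $p$ lies on the ray from $y$ through $q$. This ray meets $S$ only at $q$. So $q\in P_C(x_0)$, and $P_C(x_0)=S$.

(iii) Let $B$ be an open ball meeting $C$. We may assume that its centre is $0$. The set

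$$\Omega:=\{x:P_C(x)\subseteq B\}$$

contains $C\cap B$ and $0$. It is open because $P_C$ is upper semicontinuous. It is also star-shaped about $0$. Indeed, let $x\in\Omega$, $0<s<1$, $p\in P_C(x)$ and $q\in P_C(sx)$. The two nearest-point inequalities give

$$\|q\|^2-\|p\|^2\le2s\langle x,q-p\rangle\le s\big(\|q\|^2-\|p\|^2\big).$$

Hence $\|q\|\le\|p\|$, and $q\in B$.

Let $D$ be the closed unit ball of $\mathbb R^l$, where $1\le l\le\kappa$, and let $\gamma:\partial D\to C\cap B$ be continuous. Coning to $0$ extends $\gamma$ to a continuous map $h_0:D\to\Omega$. Choose $\delta>0$ such that $\Omega$ contains the $2\delta$-neighbourhood of $h_0(D)$. By a partition of unity, choose a smooth map $h$ on $\operatorname{int}D$ with $\|h(u)-h_0(u)\|<\delta(1-\|u\|)$. For $\|b\|<\delta$, the map

$$h_b(u):=h(u)+(1-\|u\|)b$$

takes values in $\Omega$ and extends continuously by $\gamma$ to $\partial D$.

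If $h_b(u)\in A$, then $u\in\operatorname{int}D$, and by (6),

$$b=\frac{J(z)-h(u)}{1-\|u\|}\quad\text{for some }i\text{ and some }z\in Z_i.$$

Such vectors $b$ lie in countably many locally Lipschitz images of sets of dimension $n-1-\kappa+l<n$. So we can choose $b$ with $h_b(D)\cap A=\emptyset$. The map $P_C$ is single-valued and continuous on $\mathbb R^n\setminus A$. Therefore $P_C\circ h_b:D\to C\cap B$ extends $\gamma$.

For the last assertion, let $c$ be the centre of $S=P_C(x_0)$. Since $S$ misses $c+W^\perp$, compactness shows that $C\cap B(x_0,r+\varepsilon)$ misses it too, for small $\varepsilon>0$. Orthogonal projection onto $V$, followed by radial projection from $c$, retracts this intersection onto $S$. So the intersection is not $\kappa$-connected. ∎

**Corollary 3.1.** *If $\kappa(C)\ge1$, then every strict local minimizer $p$ of $\|\cdot-x\|$ on $C$ belongs to $P_C(x)$.*

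*Proof.* Intersections of $C$ with open balls are connected, by Theorem 3.1 or by convexity. Suppose that $q\in C$ is closer to $x$ than $p$. Choose $0<\delta<\|q-p\|$ so that all points of the compact set $C\cap\partial B(p,\delta)$ are farther from $x$ than $p$. For small $\varepsilon>0$, the set $C\cap B(x,\|p-x\|+\varepsilon)$ contains $p$ and $q$ but misses $\partial B(p,\delta)$. This contradicts connectedness. ∎

We next identify the nonconvex sets of largest index. For compact planar sets, the description agrees with Banchoff's "Swiss cheeses" [4]; see also [11].

**Corollary 3.2.** *We have $\kappa(C)=n-1$ if and only if $C=G\setminus\bigcup_iB_i$, where $G$ is closed and convex and $\{B_i\}$ is a non-empty family of pairwise disjoint open balls contained in $G$.*

*Proof.* A set of this form contains $\partial G$ and every $\partial B_i$. So $A$ is the countable set of centres of the balls, and $\dim A=0$.

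Conversely, let $\kappa(C)=n-1$. For $x\in A$, put $B_x:=B(x,d(x,C))$. By Theorem 3.1, $P_C(x)=\partial B_x$. None of these balls meets the boundary of another, so they are pairwise disjoint. Put $G:=C\cup\bigcup_{x\in A}B_x$.

If $y\notin G$, then $B(y,d(y,C))$ misses every $\partial B_x$ and lies in no $B_x$. It therefore misses $G$, and so $G$ is closed. By (4), $G$ is the range of $\partial\varphi$, which is the domain of $\partial f$. Hence $\operatorname{ri}\operatorname{dom}f\subseteq G\subseteq\operatorname{dom}f$ [16, Theorem 23.4]. Thus $G=\operatorname{cl}\operatorname{dom}f$ is convex. ∎

**Example 3.1.** A round $k$-sphere in $\mathbb R^n$ has index $k$, so all values occur. The Apollonian gasket in the plane has index $1$. A disconnected compact set has index $0$. A compact set that is not simply connected has index at most $1$, however it is embedded.

## 4 Characterizations of Constrained Best Approximation from Nonconvex Sets

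We first show that (1) can replace the convexity of both $C$ and $\tilde K$.

**Theorem 4.1.** *Let $C$ be closed, let $K$ be closed and given by (2), and let the $g_j$ be tangentially convex at $\bar x\in\tilde K$. Assume that $K$ is nearly convex at $\bar x$, that RCQ holds at $\bar x$, and that $\operatorname{rk}K\le\kappa(C)$. Then the perturbation property holds at $\bar x$, and $\{C,K\}$ has the strong CHIP at $\bar x$.*

*Proof.* Lemma 2.1 gives $\Leftarrow$ in (3). Let $\bar x\in P_{\tilde K}(x)$ and $y\in K\cap\operatorname{dom}f$. Lemma 3.1 with $L=\operatorname{lin}K$ gives $p\in C\cap(y+L)\subseteq\tilde K$ such that

$$F_x(y)\ge\tfrac12\|p-x\|^2\ge\tfrac12\|\bar x-x\|^2=F_x(\bar x).\tag{7}$$

So $\bar x$ minimizes $F_x$ on $K$. By Lemma 2.2, $-\eta\in\partial F_x(\bar x)$ for some $\eta\in M(\bar x)$. By (5), $\bar x\in P_C(x-\eta)$.

Now let $u\in(\tilde K-\bar x)^\circ$. Then $\bar x\in P_{\tilde K}(\bar x+tu)$ for every $t>0$. For $y\in K\cap\operatorname{co}C$, inequality (7) becomes

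$$f(y)-f(\bar x)\ge\langle\bar x+tu,y-\bar x\rangle.$$

Letting $t\to\infty$ gives $\langle u,y-\bar x\rangle\le0$. Apply Lemma 2.2 to the function equal to $-\langle u,\cdot\rangle$ on $\operatorname{co}C$ and to $+\infty$ elsewhere. With Lemma 2.1, we obtain

$$u\in(C-\bar x)^\circ+M(\bar x)\subseteq(C-\bar x)^\circ+(K-\bar x)^\circ.$$

The reverse inclusion in the strong CHIP always holds. ∎

**Example 4.1.** Let $C$ be the unit sphere of $\mathbb R^3$, so that $\kappa(C)=2$. Let $g_1:=h+h^3$, where $h(y):=|y_2|-y_1+\frac35$. This constraint is nonsmooth and nonconvex, and $K=\{h\le0\}$ is convex of rank $2$. At $\bar x=(\frac35,0,\frac45)$ we have $\partial_Tg_1(\bar x)=\{(-1,s,0):|s|\le1\}$, and $(1,0,0)\in U(\bar x)\cap C$. By Theorem 4.1, $\bar x$ is a best approximation to $x$ from the nonconvex set $\tilde K$ exactly when $x\in\mathbb R_+\bar x+M(\bar x)$. This means that $x_3\ge0$ and $x_1+|x_2|\le\frac34x_3$.

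The next theorem shows that the rank bound cannot be raised for any $C$, even if the shape and size of a convex set $K$ with interior are prescribed.

**Theorem 4.2.** *Let $C$ be non-empty and closed. Let $K$ be closed and convex, with non-empty interior and $\operatorname{rk}K>\kappa(C)$. Then there is a non-empty open set of pairs $(\sigma,x)$, where $\sigma$ is an isometry of $\mathbb R^n$ and $x\in\mathbb R^n$, such that $C\cap\operatorname{int}\sigma K\ne\emptyset$ and*

$$\bar x\notin P_C(x-\eta)\quad\text{for all }\bar x\in C\cap\sigma K\text{ and all }\eta\in(\sigma K-\bar x)^\circ.\tag{8}$$

*Consequently, (3) fails at every best approximation $\bar x$ to $x$ from $C\cap\sigma K$, for every description of $\sigma K$ by constraints tangentially convex at $\bar x$.*

*Proof.* Since $\kappa:=\kappa(C)<n$, the set $C$ is not convex. By Theorem 3.1, some $S:=P_C(x_0)$ is a round $\kappa$-sphere. Let $c$ be its centre, $\rho$ its radius and $V=c+W$ its affine hull.

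We first position $K$. We have $\dim W+\dim\operatorname{lin}K\le n$, so after rotating $K$ we may assume that $W\cap\operatorname{lin}K=\{0\}$. Take $z\in\operatorname{int}K$. The closed convex set $K\cap(z+W)$ contains no line, so it has an extreme point $e$ [16, Corollary 18.5.3]. Since $\dim W\ge1$, we have $e\ne z$. Choose $w$ on the segment $(e,z]$ with $\|w-e\|<\rho$. Then $w\in\operatorname{int}K$.

Translate $K$, together with $z$, $e$ and $w$, so that $w+\rho(e-w)/\|e-w\|=c$. We now have

$$w\in S\cap\operatorname{int}K,\qquad e\in(\operatorname{co}S)\setminus S,$$

and $e$ is an extreme point of $K\cap V$.

The convex set $(K\cap V)\setminus\{e\}$ contains $S\cap K$. So $e$ lies outside the compact set $\operatorname{co}(S\cap K)$. Choose $v$ with $\langle v,p-e\rangle<0$ for all $p\in S\cap K$. The conclusion of Lemma 3.2 is then false for $y=e$ and $Y=C\cap K$. Hence some $x_1=x_0+tv$ satisfies

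$$F_{x_1}(e)<\tfrac12d(x_1,C\cap K)^2.$$

The function $F_{x_1}$ is convex and finite at $w$. So the same inequality holds with $e$ replaced by a point $e'\in(e,w)$ close to $e$. This point lies in $\operatorname{int}K$.

Let $\mathcal U$ be the set of pairs $(\sigma,x)$ for which

$$w,e'\in\operatorname{int}\sigma K\quad\text{and}\quad F_x(e')<\tfrac12d(x,C\cap\sigma K)^2.$$

It contains $(\mathrm{Id},x_1)$. Since $C$ and $K$ are closed, $d(x,C\cap\sigma K)$ is lower semicontinuous in $(\sigma,x)$. Thus $\mathcal U$ is open.

Suppose that $(\sigma,x)\in\mathcal U$ and that $\bar x,\eta$ violate (8). By (5),

$$F_x(e')\ge F_x(\bar x)-\langle\eta,e'-\bar x\rangle\ge\tfrac12\|\bar x-x\|^2\ge\tfrac12d(x,C\cap\sigma K)^2,$$

a contradiction. The final assertion follows because $M(\bar x)\subseteq(\sigma K-\bar x)^\circ$ by Lemma 2.1. ∎

**Corollary 4.1.** *Let $C$ be non-empty and closed, and let $K$ be closed and convex with non-empty interior. The following are equivalent.*

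*(i) For every isometry $\sigma$ with $C\cap\operatorname{int}\sigma K\ne\emptyset$, every $x$ and every $\bar x\in P_{C\cap\sigma K}(x)$, there is $\eta\in(\sigma K-\bar x)^\circ$ with $\bar x\in P_C(x-\eta)$.*

*(ii) $\dim A(C)<\dim\operatorname{lin}K$.*

*(iii) Every non-empty intersection of $C$ with an open ball is $(\operatorname{rk}K-1)$-connected.*

*Proof.* Theorem 4.2 gives (i)$\Rightarrow$(ii). For the converse, take $y_0\in C\cap\operatorname{int}\sigma K$, and let $\mu$ be the Minkowski gauge of $\sigma K-y_0$. The finite convex function $g_1:=\mu(\cdot-y_0)-1$ describes $\sigma K$ and has $y_0$ as a Slater point. So Theorem 4.1 and Lemma 2.1 apply.

If $C$ is nonconvex, (ii)$\Leftrightarrow$(iii) is Theorem 3.1(iii). If $C$ is convex, both statements hold. ∎

**Remark 4.1.** Let $C$ be nonconvex. Every system of at most $\kappa(C)$ affine inequalities with a Slater point in $C$ has the perturbation property. Some such system of $\kappa(C)+1$ inequalities does not: take $K=\{y:y_1,\dots,y_{\kappa(C)+1}\le0\}$ in Theorem 4.2. Corollary 3.2 therefore lists the nonconvex sets that tolerate the largest possible number, $n-1$.

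At the other extreme, a ball has rank $n$. So statement (i) of Corollary 4.1, for balls of one fixed radius, already forces $C$ to be convex.

**Example 4.2.** Give $\mathbb R^{p\times q}$ the Frobenius norm.

(a) Let $C$ consist of the matrices of rank at most $k$, where $1\le k<\min\{p,q\}$. By the Eckart–Young theorem, the best approximations to $X$ are the truncations of its singular value decompositions. There are several exactly when the singular values satisfy $s_k=s_{k+1}>0$. Rotating these two singular pairs then gives a round circle in $P_C(X)$. This circle is all of $P_C(X)$ when $s_k$ has multiplicity two. Hence $\kappa(C)=1$.

Thus, under one inequality $\langle N,Y\rangle\le b$ with a Slater point in $C$, every best approximation is a truncation of some $X-\lambda N$ with $\lambda\ge0$. Every closed convex constraint set with interior and of rank at least two fails in some position.

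(b) Let $C=\{Y:Y^\top Y=I_q\}$, where $q\le p$. By the polar decomposition, $A(C)$ consists of the matrices of rank less than $q$. This set has codimension $p-q+1$, so $\kappa(C)=p-q$. This agrees with the exactness bound of Song and Xia [17] for linear constraints.

We finally return to the assumption of [14] that $\tilde K$ is convex. For Lipschitz constraints, it removes the restriction on the rank.

**Theorem 4.3.** *Let $C$ be closed with $\kappa(C)\ge1$, and let $K$ be closed and given by (2). Assume that $\tilde K$ is convex, that the $g_j$ are tangentially convex at $\bar x\in\tilde K$ and Lipschitz near $\bar x$, and that $U(\bar x)\cap\tilde K\ne\emptyset$. Then*

$$(\tilde K-\bar x)^\circ=(C-\bar x)^\circ+M(\bar x),\tag{9}$$

*and the perturbation property holds at $\bar x$.*

*Proof.* We claim that $C\cap\operatorname{int}K$ is open and closed in $(\operatorname{co}C)\cap\operatorname{int}K$. Closedness is clear. Let $a\in C$ with $B(a,\delta)\subseteq K$, and let $z\in B(a,\delta)\cap\operatorname{co}C$. Let $p$ be the projection of $z$ onto the closed convex set $\tilde K$. Then $\|p-a\|\le\|z-a\|<\delta$, so $C$ and $\tilde K$ coincide near $p$.

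For each $s>0$, the point $p$ is the unique best approximation to $p+s(z-p)$ from $\tilde K$. By Corollary 3.1, it is also a best approximation from $C$. That is,

$$2s\langle z-p,y-p\rangle\le\|y-p\|^2\quad\text{for all }y\in C.$$

Letting $s\to\infty$ gives $\langle z-p,y-p\rangle\le0$ on $C$, and hence on $\operatorname{co}C$. Taking $y=z$ yields $z=p\in C$. This proves the claim.

Fix $y_0\in U(\bar x)\cap\tilde K$, and let $y\in U(\bar x)\cap\operatorname{co}C$. The segment $\Gamma:=[y_0,y]$ lies in $U(\bar x)$. For small $t>0$, the difference quotients

$$z\mapsto\frac{g_j(\bar x+t(z-\bar x))-g_j(\bar x)}{t}$$

are equi-Lipschitz on $\Gamma$, so they converge uniformly there. It follows that, for small $t$, all the $g_j$ are negative on $\Gamma_t:=\bar x+t(\Gamma-\bar x)$. By continuity, $\Gamma_t\subseteq(\operatorname{co}C)\cap\operatorname{int}K$.

The endpoint $\bar x+t(y_0-\bar x)$ lies in $\tilde K$. By the claim, the whole segment $\Gamma_t$ does. Thus $\langle u,y-\bar x\rangle\le0$ for every $u\in(\tilde K-\bar x)^\circ$. Apply Lemma 2.2, with the hypothesis on $U(\bar x)$, to $-\langle u,\cdot\rangle$ extended by $+\infty$ outside $\operatorname{co}C$. This gives $\subseteq$ in (9).

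Lemma 2.1 with $H=\tilde K$ gives $\supseteq$ in (9) and $\Leftarrow$ in (3). Finally, if $\bar x\in P_{\tilde K}(x)$, then $x-\bar x\in(\tilde K-\bar x)^\circ$ by convexity. By (9), $x-\eta-\bar x\in(C-\bar x)^\circ$ for some $\eta\in M(\bar x)$. Hence $\bar x\in P_C(x-\eta)$. ∎

Neither the index condition nor the Lipschitz condition can be omitted from Theorem 4.3. In both examples below, $K$ is nearly convex at $\bar x$ and no constraint is active. So $U(\bar x)=\mathbb R^n$ and $M(\bar x)=\{0\}$.

**Example 4.3.** Let $C=\{y:|y_1|\ge1\}$, so that $\kappa(C)=0$. Let $g_1(y)=-y_1$ and $\bar x=(1,0,\dots,0)$. Then $\tilde K=\{y:y_1\ge1\}$ is convex. For $x=-\bar x$ we have $\bar x\in P_{\tilde K}(x)$, but $P_C(x)=\{x\}$. So (3) fails.

**Example 4.4.** Let $C$ be the circle in $\mathbb R^2$ with centre $(0,1)$ and radius $1$, so that $\kappa(C)=1$. Let $g_1=1$ on the open set $B((0,2),2)\setminus\operatorname{cl}B((0,\frac12),\frac12)$, and let $g_1=-1$ elsewhere. Every ray from $\bar x=0$ has an initial segment in $K$, so $g_1'(0,\cdot)=0$. Here $\tilde K=\{0\}$ is convex, but (3) fails for $x=(0,2)\in C$.

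## References

[1] P. Albano and P. Cannarsa, Structural properties of singularities of semiconcave functions, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* 28 (1999), 719–740.

[2] G. Alberti and L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, *Math. Z.* 230 (1999), 259–316.

[3] E. Asplund, Čebyšev sets in Hilbert space, *Trans. Amer. Math. Soc.* 144 (1969), 235–240.

[4] T. F. Banchoff, The spherical two-piece property and tight surfaces in spheres, *J. Differential Geom.* 4 (1970), 193–205.

[5] A. Białożyt, The tangent cone, the dimension and the frontier of a medial axis, arXiv:2003.10436.

[6] F. Deutsch, *Best Approximation in Inner Product Spaces*, Springer, 2001.

[7] F. Deutsch, W. Li and J. D. Ward, A dual approach to constrained interpolation from a convex subset of Hilbert space, *J. Approx. Theory* 90 (1997), 385–414.

[8] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms I*, Springer, 1993.

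[9] D. Hou, T. Tang, K.-C. Toh and S. Wang, On the efficient computation of proximal operators of affine-constrained nonconvex functions, arXiv:2602.23626.

[10] V. Jeyakumar and H. Mohebi, Characterizing best approximation from a convex set without convex representation, *J. Approx. Theory* 239 (2019), 113–127.

[11] N. H. Kuiper, Taut sets in three space are very special, *Topology* 23 (1984), 323–336.

[12] Y. Li and W. Xie, On the exactness of Dantzig–Wolfe relaxation for rank-constrained optimization problems, arXiv:2210.16191.

[13] X. Liang, On the dimension of $k$-medial axis for arbitrary closed set, arXiv:2404.13540.

[14] H. Mohebi, Constrained best approximation with nonsmooth nonconvex constraints, arXiv:1903.07723, version of March 2019.

[15] A. Ramachandran, K. Shu and A. L. Wang, Hidden convexity, optimization, and algorithms on rotation matrices, *Math. Oper. Res.* 50 (2025), 1454–1477.

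[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] M. Song and Y. Xia, Linear programming on the Stiefel manifold, arXiv:2301.06918.

[18] L. P. Vlasov, Approximative properties of sets in normed linear spaces, *Russian Math. Surveys* 28 (1973), no. 6, 1–66.
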